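# ON PRINCIPAL COMPONENTS AND REGRESSION WHEN THE RESPONSE IS JUST ANOTHER VARIABLE: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

*Abstract:* The tendency of a response to correlate most with the leading principal components of its predictors has been explained by assuming that the regression is drawn independently of the predictor covariance. We drop this assumption. Let the predictors and the response be among $N$ jointly normal variables whose positive definite covariance matrix has a uniformly random orientation and arbitrary eigenvalues. In the population, the response may then be correlated with the last component only. We prove that nevertheless, in a sample with $m\le N$ degrees of freedom, an earlier sample component has a larger squared sample correlation with the response than a later one with probability at least $1/2$. The inequality is strict unless the covariance matrix is almost surely a multiple of the identity, and the squared correlations are also stochastically ordered. The threshold is exact: for every $m>N$, some choice of eigenvalues reverses all the pairwise comparisons. For population correlations, we prove the ordering when the system can be enlarged indefinitely, and we characterize the smooth positive invariant densities under which it holds conditionally.

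*Key words and phrases:* Dimension reduction, high-dimensional data, orthogonal invariance, principal components, random covariance matrices, stochastic ordering.

## 1. Introduction

The principal components of a predictor $X$ are computed without looking at the response $Y$. Cox (1968) objected that $Y$ may therefore just as well depend on the last component, and Jolliffe (1982) collected data sets in which late components matter. Even so, the leading components often do best in practice. Cook (2007) reviews the long argument on this point.

Artemiou and Li (2009), proving a conjecture of Li (2007), offered a probabilistic explanation. Write $\rho_i$ for the squared correlation of $Y$ with the $i$th component. They showed that $P(\rho_i\ge\rho_j)>1/2$ for $i<j$ in a linear model whose predictor covariance $\Sigma$ has no preferred orientation and whose coefficient vector $\beta$ is independent of $\Sigma$. Ni (2011) computed this probability for spherically distributed $\beta$. Later work treats single-index models (Artemiou and Li (2013)), predictors in Hilbert space (Jones and Artemiou (2020)), and kernel principal components (Jones, Artemiou and Li (2020)).

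In all of these results the regression is chosen independently of the orientation of $\Sigma$. This rules out, by assumption, a systematic link of the kind that worried Cox. It also gives $Y$ a special status. In observational data the response is often one column of a table, singled out by the analyst. Then $\beta$ and $\Sigma$ are functions of one joint covariance matrix, and there is no reason for them to be independent.

We ask what remains of the phenomenon when nature does not know which variable will be the response. Call a random covariance matrix $C$ *uniformly oriented* if $OCO^T$ has the same law as $C$ for every orthogonal $O$. We impose this on the joint covariance matrix of all the variables, and leave its eigenvalues free. Our main result, Theorems 3.1 and 3.2, is as follows.

> Let the predictors and the response be among $N$ jointly normal variables with a uniformly oriented, positive definite covariance matrix, and let the sample have $m\ge2$ degrees of freedom. If $m\le N$ then, whatever the eigenvalues, an earlier sample principal component has a larger squared sample correlation with the response than a later one with probability at least $1/2$. If $m>N$, there are eigenvalues for which all of these probabilities are below $1/2$.

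Here $N$ counts every variable in the system, recorded or not. The first case therefore includes all regressions with more predictors than observations, which motivated Artemiou and Li. It also includes regressions on a few variables taken from a large system. The conclusion holds even when the population behaves exactly as Cox feared.

Our hypotheses and those of Artemiou and Li are not nested. We use full orthogonal invariance and normal observations, and we need no independence between $\beta$ and $\Sigma$. Other justifications of principal component regression address different questions. They include asymptotics for factor models (Stock and Watson (2002)), minimax arguments (Hall and Yang (2010)), and risk comparisons among spectral methods (Kim, Fu, Bartlett, Lee and Wu (2026)).

Section 2 shows by example that symmetry alone implies no ordering in the population. Section 3 proves the threshold theorem. Section 4 gives conditions under which the population correlations are ordered as well.

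## 2. The Failure of the Phenomenon in Three Examples

Throughout, the first $p\ge2$ of the $N\ge p+1$ variables are the predictors, and variable $p+1$ is the response. Write the leading $(p+1)\times(p+1)$ block of $C$ as

$$\begin{pmatrix}\Sigma&c\\ c^T&\gamma\end{pmatrix}.$$

If $\Sigma$ has eigenvalues $\mu_1\ge\cdots\ge\mu_p$ and orthonormal eigenvectors $v_1,\ldots,v_p$, then $\rho_i=(v_i^Tc)^2/(\gamma\mu_i)$.

Let $\lambda_1\ge\cdots\ge\lambda_{p+1}$ be the eigenvalues of the whole block, and let $w_k$ be the square of the last coordinate of its $k$th unit eigenvector. The Schur complement formula gives

$$\sum_{k=1}^{p+1}\frac{w_k}{z-\lambda_k}=\frac1{F(z)},\qquad F(z)=z-\gamma-\sum_{i=1}^p\frac{\gamma\mu_i\rho_i}{z-\mu_i}.\tag{2.1}$$

Each of the following matrices is uniformly oriented.

**Example 2.1 (only the last component matters).** Let $C=I-\alpha uu^T$, where $0<\alpha<1$ and $u$ is uniform on the unit sphere of $\mathbb R^N$. The vector $(u_1,\ldots,u_p)^T$ spans the last eigenspace of $\Sigma$, and $c$ is a nonzero multiple of it. So, for every $N$, we have $\rho_1=\cdots=\rho_{p-1}=0<\rho_p$ almost surely.

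**Example 2.2 (no component is preferred).** Let $C$ be the Gram matrix of $N$ independent standard normal vectors in $\mathbb R^\nu$, where $\nu\ge p+1$. The vector representing $Y$ has a uniform direction, independent of the others. Hence $\rho_1,\ldots,\rho_p$ are exchangeable.

**Example 2.3 (any ranking can be almost certain).** Let $N=p+1$, and fix distinct eigenvalues in $[1,2]$ with gaps $\delta_i=\lambda_i-\lambda_{i+1}$. The variable $\omega=\min_kw_k$ is almost surely positive, and its law does not depend on the eigenvalues. By (2.1), $\lambda_{i+1}<\mu_i<\lambda_i$ and

$$\sum_k\frac{w_k}{\mu_i-\lambda_k}=0,\qquad \sum_k\frac{w_k}{(\mu_i-\lambda_k)^2}=\frac1{\gamma\mu_i\rho_i}.$$

The first equation gives $\omega/(\lambda_i-\mu_i)\le1/(\mu_i-\lambda_{i+1})$, and the same inequality with the two distances interchanged. So both distances lie between $\omega\delta_i/2$ and $\delta_i$. Since $1\le\gamma\mu_i\le4$, the second equation yields

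$$\omega^2\delta_i^2/16\le\rho_i\le\delta_i^2/\omega .$$

Take $\delta_i=\epsilon^{\pi(i)}$ for a permutation $\pi$, and let $\epsilon\to0$. With probability tending to one, the $\rho_i$ are ranked in the order prescribed by $\pi$.

## 3. Formulation and Proof of the Threshold Theorem

The evidence for the phenomenon, such as the 33 data sets of Artemiou and Li (2009), consists of sample correlations with sample principal components. We now turn to these.

**Definition 3.1.** Let $m\ge2$. A random matrix $S$ follows the *symmetric normal model* with $N$ variables and $m$ degrees of freedom if $S=D^TD/m$, where $C$ is a uniformly oriented, positive definite $N\times N$ matrix and, given $C$, the $m$ rows of $D$ are independent $\mathcal N(0,C)$ vectors.

The usual covariance matrix of $n$ normal observations has this form with $m=n-1$. Let $\hat\Sigma$, $\hat\gamma$ and $\hat\rho_i$ be computed from $S$ as $\Sigma$, $\gamma$ and $\rho_i$ were from $C$. Almost surely $\hat\Sigma$ has $q=\min(m,p)$ positive eigenvalues, all distinct, so $\hat\rho_1,\ldots,\hat\rho_q$ are well defined.

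The first lemma shows that dependence among the variables can be traded for dependence among the observations.

**Lemma 3.1.** *Suppose $m\le N$, and let $T$ be the leading $m\times m$ block of $C$. Then $D$ has the same law as an $m\times N$ matrix whose columns, given $T$, are independent $\mathcal N(0,T)$ vectors.*

**Proof.** At an $m\times N$ matrix $\Theta$, the two characteristic functions are

$$E\exp\{-\tfrac12\operatorname{tr}(C\,\Theta^T\Theta)\}\qquad\text{and}\qquad E\exp\Big\{-\tfrac12\operatorname{tr}\Big[C\begin{pmatrix}\Theta\Theta^T&0\\0&0\end{pmatrix}\Big]\Big\}.$$

The two $N\times N$ matrices multiplying $C$ are symmetric and have the same eigenvalues. They are therefore orthogonally similar, and the two expectations agree. $\square$

For an inverse Wishart $C$, this is the double representation of the matrix $t$ distribution in Dickey (1967); see also Dawid (1981). Efron (2009) discusses a related interplay of row and column correlations in microarrays.

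The second lemma is the main step. Let $h_1,\ldots,h_p,g$ be independent $\mathcal N(0,T)$ vectors in $\mathbb R^m$, with $T$ nonrandom and positive definite. Put $H=(h_1,\ldots,h_p)$ and $L=HH^T$. Let $\ell_1>\cdots>\ell_q$ be the positive eigenvalues of $L$, with unit eigenvectors $u_1,\ldots,u_q$, and set

$$e_i=(u_i^Tg)^2.$$

Let $\mathcal F$ be the $\sigma$-field generated by $H^TH$ and $\|g\|$.

**Lemma 3.2.** *For $i<j\le q$, the following hold almost surely.*

1. *$P(e_i>e_j\mid\mathcal F)\ge1/2$, with strict inequality unless $T$ is a multiple of the identity.*
2. *$P(e_i>t\mid\mathcal F)\ge P(e_j>t\mid\mathcal F)$ for all $t$.*
3. *Let $k\le q$, let the $p\times k$ matrix $B$ be a measurable function of $H^TH$, and let $P_B$ be the projection onto the column space of $HB$. Then $E(\|P_Bg\|^2\mid\mathcal F)\le E(e_1+\cdots+e_k\mid\mathcal F)$.*

**Proof.** *Step 1: a random orientation.* Every quantity in the statement is unchanged if $H$ and $g$ are multiplied by the same orthogonal matrix. We may thus replace $T$ by $OTO^T$, with $O$ Haar distributed. Let $\pi$ be the law of $M=OT^{-1}O^T$.

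It suffices to prove the inequalities conditionally on $H$ and on $\|g\|=s$. From now on $P$ and $E$ refer to this conditional law. Let $P_0$ be the product of $\pi$ and the uniform law on the sphere of radius $s$. Since $\det M$ is constant, Bayes' formula shows that the density of $(M,g)$ with respect to $P_0$ is proportional to

$$\exp\{-\tfrac12\operatorname{tr}(ML)-\tfrac12g^TMg\}.\tag{3.1}$$

*Step 2: reduction to independent signs.* Fix $0<\theta<\pi/2$, and put

$$w=u_i\cos\theta+u_j\sin\theta,\qquad z=u_i\sin\theta-u_j\cos\theta,\qquad \xi=(w^Tg)(z^Tg).$$

Then

$$Lw=(w^TLw)w+\delta z,\qquad \delta=(\ell_i-\ell_j)\sin\theta\cos\theta>0.\tag{3.2}$$

Let $M_0=(I-ww^T)M(I-ww^T)$. Choose an orthonormal basis $f_1,\ldots,f_{m-1}$ of $w^\perp$ consisting of eigenvectors of $M_0$, as a measurable function of $M_0$. Write

$$b_a=f_a^TMw,\qquad z_a=f_a^Tz,\qquad x_a=(w^Tg)(f_a^Tg),$$

so that $\xi=\sum_az_ax_a$. Let $\mathcal G$ be generated by $M_0$, $w^TMw$, $w^Tg$, and all the $|b_a|$ and $|f_a^Tg|$. Given $\mathcal G$, only the signs of the $b_a$ and of the $f_a^Tg$ remain random.

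Under $P_0$, the signs of those that are nonzero are conditionally independent and fair. For the $f_a^Tg$ this holds because $g$ is uniform and independent of $M$. For the $b_a$, write $M=UM'U^T$, where $M'$ has law $\pi$ and $U$ is an independent Haar matrix in the group fixing $w$. Given $M'$ and $M_0$, the matrix $U$ is uniform on a coset of the subgroup commuting with $M_0$. So the law of $M$ given $M_0$ is invariant under conjugation by this subgroup. The subgroup contains each reflection $I-2f_af_a^T$, which changes the sign of $b_a$ and nothing else.

Expand the exponent of (3.1) in the basis $w,f_1,\ldots,f_{m-1}$. By (3.2), and because $M_0$ is diagonal in this basis,

$$\tfrac12\operatorname{tr}(ML)+\tfrac12g^TMg=G+\sum_ab_a(\delta z_a+x_a),$$

where $G$ is $\mathcal G$-measurable. Hence the pairs $(b_a,x_a)$ are independent given $\mathcal G$ under $P$ as well. Summing over the sign of $b_a$ gives the two possible values of $x_a$ weights proportional to $\cosh\{|b_a|(\delta z_a+x_a)\}$. Thus, when $z_ax_a\ne0$,

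$$\frac{P(z_ax_a>0\mid\mathcal G)}{P(z_ax_a<0\mid\mathcal G)}=\frac{\cosh\{|b_a|(\delta|z_a|+|x_a|)\}}{\cosh\{|b_a|(\delta|z_a|-|x_a|)\}}\ge1,\tag{3.3}$$

and the inequality is strict if $b_a\neq0$. So, given $\mathcal G$, the variable $\xi$ is a sum of independent terms of fixed sizes, each at least as likely to be positive as negative.

*Step 3: assertion 1.* Take $\theta=\pi/4$, so that $e_i-e_j=2\xi$. With fair signs, $\xi$ is conditionally symmetric and almost surely nonzero, so it is positive with conditional probability $1/2$. Biasing independent signs upward can only raise this probability. Hence $P(\xi>0\mid\mathcal G)\ge1/2$.

Suppose that $T$ is not a multiple of the identity. Then $\sum_az_ab_a=z^TMw$ is nonzero on a set of positive $\pi$-measure. For $M$ in this set, choose $a$ with $z_ab_a\ne0$. For all $g$ near $s(w+f_a)/\sqrt2$ we have

$$|z_ax_a|>\sum_{a'\ne a}|z_{a'}x_{a'}|.$$

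In that case $\xi$ has the sign of $z_ax_a$, and (3.3) gives $P(\xi>0\mid\mathcal G)>1/2$. This happens with positive probability under $P_0$, and hence under $P$. So $P(e_i>e_j)>1/2$.

*Step 4: assertion 2.* By (3.3), $E(\xi\mid\mathcal G)\ge0$ for each $\theta$. Let $\varphi$ be smooth and nondecreasing. Since $dw/d\theta=-z$ and $w^Tg$ is $\mathcal G$-measurable,

$$\frac d{d\theta}E\varphi\big((w^Tg)^2\big)=-2E\big[\varphi'\big((w^Tg)^2\big)\,E(\xi\mid\mathcal G)\big]\le0.$$

As $\theta$ runs from $0$ to $\pi/2$, the vector $w$ moves from $u_i$ to $u_j$. So $E\varphi(e_i)\ge E\varphi(e_j)$, and approximating indicators gives assertion 2.

*Step 5: assertion 3.* Reflecting both $M$ and $g$ in the hyperplane $u_i^\perp$ preserves $P_0$ and (3.1). Hence $E[(u_i^Tg)(u_j^Tg)]=0$ for $i\neq j$. The range of $P_B$ lies in the span of $u_1,\ldots,u_q$, so

$$E\|P_Bg\|^2=\sum_{i\le q}\|P_Bu_i\|^2\,Ee_i.$$

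The weights lie in $[0,1]$ and sum to at most $k$. By Step 4, $Ee_1\ge\cdots\ge Ee_q$, and the assertion follows. $\square$

The use of a Haar orientation in Step 1 is standard in the study of covariance matrices; see, for example, Yekutieli, Xiang, Wallin and Bogdan (2026). For fixed $T$, the mean of $e_i$ given $H$ is $u_i^TTu_i$, whose large-dimensional limit was studied by Ledoit and Péché (2011).

We can now prove the first half of the main result.

**Theorem 3.1.** *In the symmetric normal model, suppose $m\le N$. Then, whatever the law of the eigenvalues of $C$, the following hold for $i<j\le q$.*

1. *$P(\hat\rho_i>\hat\rho_j\mid\hat\Sigma,\hat\gamma)\ge1/2$. Moreover $P(\hat\rho_i>\hat\rho_j)>1/2$, unless $C$ is almost surely a multiple of the identity.*
2. *$P(\hat\rho_i>t\mid\hat\Sigma,\hat\gamma)\ge P(\hat\rho_j>t\mid\hat\Sigma,\hat\gamma)$ for all $t$.*
3. *Let $k\le q$, and let $B$ be any $p\times k$ matrix computed from $\hat\Sigma$. If $R^2(B)$ is the squared sample multiple correlation of $Y$ with $B^TX$, then*
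$$E\{R^2(B)\mid\hat\Sigma,\hat\gamma\}\le E(\hat\rho_1+\cdots+\hat\rho_k\mid\hat\Sigma,\hat\gamma).$$
*The first $k$ sample principal components attain the bound.*

**Proof.** By Lemma 3.1, we may take the columns of $D$ to be independent $\mathcal N(0,T)$ vectors given $T$. Let $H$ consist of the first $p$ columns, and let $g$ be the next one. Then $m\hat\Sigma=H^TH$ and $m\hat\gamma=\|g\|^2$. The vector of scores of the $i$th sample component is $\pm\sqrt{\ell_i}\,u_i$. Consequently

$$\hat\rho_i=\frac{e_i}{\|g\|^2},\qquad R^2(B)=\frac{\|P_Bg\|^2}{\|g\|^2}.$$

Apply Lemma 3.2 conditionally on $T$, and average over $T$. This gives all the weak inequalities. It also gives the strict one, unless $T$ is almost surely a multiple of the identity.

In that case $C_{12}=0$ almost surely. By invariance, $x^TCy=0$ almost surely for each orthonormal pair $x,y$. Taking a countable dense set of pairs shows that $C$ is almost surely a multiple of the identity. $\square$

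The theorem applies to Examples 2.1 and 2.3. Thus the sample correlations follow the natural order even when the population correlations do not.

The condition $m\le N$ entered only through Lemma 3.1, and might look like an artifact of the proof. The next result shows that it cannot be relaxed by even one observation, for any $p$ and $N$.

**Theorem 3.2.** *In the symmetric normal model, suppose $m>N$. Let $C=\Pi+\epsilon I$, where $\Pi$ is the projection onto a uniformly distributed $p$-dimensional subspace of $\mathbb R^N$. For all sufficiently small $\epsilon>0$,*

$$P(\hat\rho_i\ge\hat\rho_j)<1/2\qquad\text{for all }i<j\le p.$$

**Proof.** *Step 1: the model with $\epsilon=0$.* Write $\Pi=VV^T$, where $V$ is a uniformly distributed $N\times p$ matrix with orthonormal columns. We may take $D=ZV^T+\sqrt\epsilon Z'$, with $Z$ and $Z'$ standard normal matrices independent of each other and of $V$.

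At $\epsilon=0$ we have $D^TD=K^TK$, where $K=W^{1/2}V^T$ and $W=Z^TZ$ is a $p\times p$ Wishart matrix with $m$ degrees of freedom. A standard normal $p\times N$ matrix has the same polar decomposition, with $N$ degrees of freedom in place of $m$. Dividing the two Wishart densities shows that the density of $K$ with respect to the standard normal law is proportional to

$$\det(KK^T)^{\kappa},\qquad \kappa=(m-N)/2>0.\tag{3.4}$$

In particular, the eigenvalues of $\hat\Sigma$ are almost surely positive and distinct, and the $\hat\rho_i$ are almost surely distinct. So $P(\hat\rho_i\ge\hat\rho_j)$ is continuous at $\epsilon=0$, and it suffices to treat that case.

*Step 2: an angle formula.* Write $K=(H,J)$, where $H$ has $p$ columns. The response corresponds to the first column of $J$. Condition on $H$, define $\ell_l$ and $u_l$ as before, and set

$$r_l=J^Tu_l,\qquad x=(r_i+r_j)/\sqrt2,\qquad y=(r_i-r_j)/\sqrt2 .$$

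Then $\hat\rho_i>\hat\rho_j$ exactly when the first coordinates of $x$ and $y$ have the same sign. The law of $J$ is invariant under multiplication on the right by orthogonal matrices. We may therefore replace the first coordinate direction by an independent uniform direction, which gives

$$P(\hat\rho_i>\hat\rho_j\mid H)=\frac12+E(\psi\mid H),\qquad \psi=\frac1\pi\arcsin\frac{x^Ty}{\|x\|\,\|y\|}.\tag{3.5}$$

*Step 3: factoring the determinant.* Put $\alpha=(\ell_i^{-1}+\ell_j^{-1})/2$ and $t=(\ell_i-\ell_j)/(\ell_i+\ell_j)\in(0,1)$. Then

$$\frac{r_ir_i^T}{\ell_i}+\frac{r_jr_j^T}{\ell_j}=\alpha(y-tx)(y-tx)^T+\alpha(1-t^2)xx^T.$$

The matrix

$$A=I+\alpha(1-t^2)xx^T+\sum_{l\ne i,j}r_lr_l^T/\ell_l$$

is positive definite and does not involve $y$. Since $\det(KK^T)=\det L\,\det(I+J^TL^{-1}J)$,

$$\det(KK^T)=\det L\,\det A\,\big\{1+\alpha(y-tx)^TA^{-1}(y-tx)\big\}.\tag{3.6}$$

*Step 4: signs.* Condition further on $x$ and on the $r_l$ with $l\ne i,j$. This fixes $A$. Use coordinates in which $A=\operatorname{diag}(A_b)$, and condition also on all the $|y_b|$. For each $b$ with $x_by_b\ne0$, let $s_b$ be the sign of $x_by_b$. Almost surely there is at least one such $b$.

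Under the standard normal law the $s_b$ are independent and fair. By (3.4) and (3.6), their actual probabilities are proportional to

$$\Omega(s)=\Big(c_0-2\alpha t\sum_b\frac{|x_by_b|}{A_b}\,s_b\Big)^{\kappa},$$

where $c_0$ does not depend on the signs and the expression in parentheses is positive. Thus $\Omega$ is strictly decreasing in each $s_b$. On the other hand, $\psi$ is an odd function of $s$ that is strictly increasing in each $s_b$.

The inequality of Harris (1960) says that a nondecreasing and a nonincreasing function of independent signs have nonpositive covariance. Here the covariance under fair signs is negative. Indeed, it is negative conditionally on all signs but one, and Harris's inequality applies to the two conditional means. Since $\psi$ has mean zero under fair signs, $\sum_s\psi(s)\Omega(s)<0$. Hence $E(\psi\mid H)<0$, and (3.5) completes the proof. $\square$

## 4. The Phenomenon in the Population

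The threshold suggests that the ordering should reach the population when there is no limit to the number of variables that could have been measured. The view of observed variables as a sample from a larger supply goes back to Hotelling (1933).

**Definition 4.1.** A positive definite random matrix of order $p+1$ is *extendible* if, for every $N\geq p+1$, it has the law of the leading block of a uniformly oriented, positive semidefinite $N\times N$ matrix.

**Theorem 4.1.** *Suppose that the joint covariance matrix of $(X,Y)$ is extendible, that $i<j$, and that the eigenvalues $\mu_i$ and $\mu_j$ are almost surely simple. Then $P(\rho_i\ge\rho_j)\ge1/2$, and $P(\rho_i>t)\ge P(\rho_j>t)$ for all $t$.*

**Proof.** Let $C_N$ be an extension of order $N$. Apply Theorem 3.1 to $C_N+N^{-1}I$ with $m=N$. By the law of large numbers, the leading $(p+1)\times(p+1)$ block of $S$ converges in law to the given matrix as $N\to\infty$. Since $\mu_i$ and $\mu_j$ are simple, $(\hat\rho_i,\hat\rho_j)$ converges in law to $(\rho_i,\rho_j)$.

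The first inequality follows because $\{(x,y):x\ge y\}$ is closed. The second follows because stochastic order is preserved under weak limits. $\square$

Normal samples are only a device in this proof, and $(X,Y)$ need not be normal. The theorem covers factor models

$$C=\sigma^2I+\sum_lt_lg_lg_l^T$$

with independent standard normal loading vectors $g_l$ and any summable strengths $t_l\ge0$. The factors need not be strong, and $p$ need not be large. Example 2.2 shows that equality can occur. Example 2.1 shows that an extension of a fixed finite order is not enough.

For matrices that need not be extendible, we can characterize a stronger form of the phenomenon.

**Definition 4.2.** The components are *conditionally ordered* if $P(\rho_i>\rho_j\mid\mathcal H_{ij})\ge1/2$ almost surely for all $i<j$. Here $\mathcal H_{ij}$ is generated by $\Sigma$, $\gamma$, the unordered pair $\{\rho_i,\rho_j\}$, and the other $\rho_l$.

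This is a form of the transposition ordering of Hollander, Proschan and Sethuraman (1977). It implies that the probability of being the most correlated component is nonincreasing in the rank of the component. The frequencies of these events are what Artemiou and Li (2009) reported for their data sets.

**Theorem 4.2.** *Suppose that the joint covariance matrix of $(X,Y)$ has density $\Phi(\lambda_1,\ldots,\lambda_{p+1})$ with respect to Lebesgue measure on the positive definite matrices, where $\Phi$ is symmetric, positive and continuously differentiable. The components are conditionally ordered if and only if, for every $\lambda$ with distinct positive coordinates, the points*

$$\big(\lambda_k,\ \lambda_k\,\partial_k\Phi(\lambda)\big),\qquad k=1,\ldots,p+1,$$

*lie on the graph of a convex function. Concavity characterizes the reverse ordering in the same way. In particular, if $\Phi=\prod_k\phi(\lambda_k)$, the components are conditionally ordered if and only if $x\phi'(x)/\phi(x)$ is convex.*

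**Proof.** Given $(\Sigma,\gamma)$, the signed correlations are linear functions of $c$. So $\rho=(\rho_1,\ldots,\rho_p)$ has conditional density proportional to $\Phi\prod_l\rho_l^{-1/2}$ on the set $\{\rho_l>0,\ \sum_l\rho_l<1\}$. Here $\Phi$ is regarded as a continuous function of $(\mu,\gamma,\rho)$. Conditional ordering is therefore equivalent to the following property:

$$\text{if }\mu_i>\mu_j\text{ and }\rho_i>\rho_j,\text{ interchanging }\rho_i\text{ and }\rho_j\text{ does not increase }\Phi.\tag{4.1}$$

By continuity, (4.1) holds almost everywhere if and only if it holds everywhere, including where some $\rho_l$ vanish.

Suppose that the $\mu_l$ are distinct and the $\rho_l$ positive. By (2.1), the $\lambda_k$ are the zeros of $F$, they strictly interlace the $\mu_l$, and $w_k=1/F'(\lambda_k)>0$. Implicit differentiation gives $\partial\lambda_k/\partial\rho_l=w_k\gamma\mu_l/(\lambda_k-\mu_l)$. Hence

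$$\Big(\frac\partial{\partial\rho_i}-\frac\partial{\partial\rho_j}\Big)\Phi=\gamma(\mu_i-\mu_j)\sum_ka_k\,\lambda_k\partial_k\Phi,\qquad a_k=\frac{w_k}{(\lambda_k-\mu_i)(\lambda_k-\mu_j)}.\tag{4.2}$$

The left side of the first identity in (2.1) vanishes at $\mu_i$ and at $\mu_j$. It follows that

$$\sum_ka_k=\sum_ka_k\lambda_k=0.\tag{4.3}$$

*Sufficiency.* Let $h$ be convex with $h(\lambda_k)=\lambda_k\partial_k\Phi$. Let $h_0$ be the affine function that agrees with $h$ at $\mu_i$ and $\mu_j$. By (4.3), the sum in (4.2) equals $\sum_ka_k(h-h_0)(\lambda_k)$. Every term is nonnegative, since both factors are nonpositive when $\mu_j<\lambda_k<\mu_i$ and nonnegative otherwise. So transferring mass from $\rho_j$ to $\rho_i$ does not decrease $\Phi$, and (4.1) follows.

*Necessity.* Fix $\lambda$ and three of its coordinates $x_1>x_2>x_3$. Let $Q(z)=\prod_{k=1}^3(z-x_k)$. Choose $\mu_i\in(x_2,x_1)$ and $\mu_j\in(x_3,x_2)$ with

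$$-Q(\mu_i)/\mu_i=Q(\mu_j)/\mu_j=\eta>0 .$$

This is possible because each side takes all small positive values. Put

$$\gamma=x_1+x_2+x_3-\mu_i-\mu_j>0,\qquad \rho_i=\rho_j=\frac{\eta}{\gamma(\mu_i-\mu_j)}.$$

The characteristic polynomial of the resulting $3\times3$ covariance matrix agrees with $Q$ at $\mu_i$ and $\mu_j$ and in its two leading coefficients. It therefore equals $Q$.

Let the other $\mu_l$ be the remaining coordinates of $\lambda$, with $\rho_l=0$, and relabel the $\mu_l$ in decreasing order. Since $\rho_i=\rho_j$, property (4.1) makes the derivative on the left of (4.2) nonnegative at this point. Only $x_1,x_2,x_3$ move, so (4.2) and (4.3) apply to the $3\times3$ block.

Three coefficients that satisfy (4.3) and have signs $+,-,+$ are a positive multiple of the coefficients of the second divided difference. Thus every second divided difference of the points $(\lambda_k,\lambda_k\partial_k\Phi)$ is nonnegative, which is the required convexity.

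Reversing the inequalities proves the concave case. For a product density, $\lambda_k\partial_k\Phi=\Phi\cdot\lambda_k\phi'(\lambda_k)/\phi(\lambda_k)$, which gives the last assertion. $\square$

For example, take $\phi(x)\propto x^a\exp(-x^b)$ with $b\neq0$, where $a$ makes the density integrable. The components are conditionally ordered when $b<1$, which includes the inverse Wishart law. They are in reverse order when $b>1$. The Wishart law, $b=1$, lies on the boundary.

We end with an approximate statement that needs neither normality nor orthogonal invariance. Its proof is a finite-population version of a second-moment argument familiar from kernel principal components; compare Shawe-Taylor, Williams, Cristianini and Kandola (2005).

**Proposition 4.1.** *Take any correlation matrix of $N$ variables. Choose a set $I$ of $p$ predictors uniformly at random, and then a response uniformly from the other variables. Summing over the components with $\mu_i>0$,*

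$$E\sum_i\Big\{E(\rho_i\mid I)-\frac{\mu_i}p\Big\}^2\le\frac1p+\frac1{N-p}.$$

**Proof.** Represent the variables by unit vectors $h_1,\ldots,h_N$, and the standardized components by orthonormal vectors $u_i$. Put $\Delta=\sum_ld_lh_lh_l^T$, where $d_l=-1/p$ for $l\in I$ and $d_l=1/(N-p)$ otherwise. The $i$th difference above equals $u_i^T\Delta u_i$. So the sum is at most

$$\operatorname{tr}\Delta^2=\sum_{l,l'}d_ld_{l'}(h_l^Th_{l'})^2.$$

The $d_l$ are exchangeable and sum to zero, so $E(d_ld_{l'})\le0$ for $l\ne l'$. Hence $E\operatorname{tr}\Delta^2\le\sum_ld_l^2=1/p+1/(N-p)$. $\square$

Thus, when both the predictors and the unused variables are numerous, the expected squared correlation of a component with the response is close to its share of the predictor variance.

Theorem 3.1 has two limitations. It concerns the principal components of the covariance matrix, and we have not proved its analogue for standardized predictors. It also concerns correlations within the sample. As Example 2.1 shows, their order need not reflect the order in the population, so seeing the phenomenon in high-dimensional data does not by itself answer Cox's objection.
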